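# Near-Optimal Offline Identification of Regular Decision Processes without a Language Family

Claude

*Autonomous unpublished manuscript*

## Abstract

A Regular Decision Process (RDP) is a non-Markovian environment driven by a hidden finite automaton. We ask how many offline episodes are needed to recover this automaton exactly. The best known bound is $\widetilde O(\log|\mathcal X|/(d_{\min}\mu_0^2))$. Here $\mathcal X$ is a user-supplied family of languages that separates all states by $\mu_0$, and $d_{\min}$ is the smallest occupancy of a transition. We show that no such family is needed. An estimator that receives only the data and a confidence level succeeds with $\widetilde O(T/(d_{\min}\mu_0^2))$ episodes whenever the states are $\mu_0$-separated in total variation over their next $T$ steps and the number of reward values is bounded. We prove that the minimax rate is $\widetilde\Theta(\min\{T,\log|\mathcal X|\}/(d_{\min}\mu_0^2))$. Our upper bounds in fact hold with $d_{\min}\mu_0^2$ replaced by a transition-wise gap, which determines the optimal dependence on the confidence level for every individual RDP, up to a universal constant. The estimator is not computationally efficient, and polynomial time is impossible if learning parities with noise is hard.

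## 1 Introduction

In many decision problems, the latest observation does not summarize the past. Regular Decision Processes [4] model such problems by letting a deterministic automaton read the history, with the automaton state fixing the law of the next observation and reward. Once the automaton is known, the problem becomes a Markov decision process. Recovering it from logged episodes is therefore the central step in offline Reinforcement Learning (RL) for RDPs [5].

The strongest guarantee we know for this step is due to Deb, Cipollone, Jonsson, Ronca and Talebi [8, 9]. They compare states through the probabilities that they assign to the languages of a family $\mathcal X$. If these probabilities separate any two states by $\mu_0$, their analysis gives exact recovery with probability $1-\delta$ from

$$
\widetilde O\!\left(\frac{\log|\mathcal X|+\log(1/\delta)}{d_{\min}\,\mu_0^2}\right)\tag{1}
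$$

episodes. (Theorems 1 and 2 of [8] display $\mu_0$ in place of $\mu_0^2$. Their lemmas require $\mu_0^2$, which is the dependence in the conference version [9]. Theorem 4 below shows that the square is necessary.)

The bound (1) has two weaknesses. First, the family must be chosen in advance. A small family may miss the difference between two states, while the family of all languages makes $\log|\mathcal X|$ exponential in the horizon. Second, the bound multiplies the cost of the rarest transition by that of the closest pair of states, even when they lie in unrelated parts of the automaton. This paper removes both weaknesses.

**Example 1 (Parity corridor).** Fix $s\in\{0,1\}^m$, $d\le 1/16$, $\mu\le1/2$ and a horizon $H\ge m+3$. There are two actions, which have no effect and are chosen uniformly. With probability $8d$ the first observation is $1$ and the agent enters a corridor. Otherwise it is $0$, and the agent stays idle and keeps observing $0$. In the corridor it observes fair bits $o_1,\dots,o_{m+2}$ and then becomes idle. The reward at step $m+2$ equals
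$$o_1\oplus s_1o_2\oplus\dots\oplus s_mo_{m+1}$$
with probability $(1+\mu)/2$, and the opposite bit otherwise. All other rewards are zero, and a termination symbol is observed at step $H$. Inside the corridor, the automaton stores the running parity. The two states reached after $o_1$ are at total variation distance $\mu$, but no single prefix separates them by more than $\mu4^{-m-1}$. The language that separates them well depends on the unknown $s$.

**Contributions.**

- We give an estimator that takes no language family and no parameter of the instance (Theorem 1). It replaces $\log|\mathcal X|$ in (1) by $RT$, where $R$ is the number of reward values and $T$ is the number of steps that the languages inspect (Corollary 2). For the family of all languages on $T$ steps, this is an exponential reduction.
- We replace the product $d_{\min}\mu_0^2$ by a transition-wise gap, both for this estimator and for state merging (Theorem 3).
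- We prove matching lower bounds, in the worst case (Theorem 4) and for each instance as $\delta\to0$ (Theorem 5).
- We show that no choice of $\mathcal X$ in (1) reproduces our guarantee (Proposition 6).

### 1.1 Related work

**RL in RDPs.** Online PAC guarantees appear in [17]. In the offline setting, Cipollone et al. [5] introduced the state-merging algorithm AdaCT-H with a test based on prefix probabilities, and [8, 9] generalized the test to language metrics. Murjani and Patel [14] decide whether two given RDPs can be told apart under a behavior policy. They do not address recovery of an unknown automaton.

**Learning probabilistic automata.** State merging has been analyzed under $L_\infty$ or prefix distinguishability [2, 6, 16] and under $L_2$ distinguishability [10]. Uniform convergence over all automata avoids such assumptions when the goal is to approximate the distribution, but pays for the total number of parameters [1]. Our main task is to avoid that factor. Encoding noisy parities in automata, as in Example 1, is an idea of Kearns et al. [12]. For tree-structured graphical models, Tan et al. [20] showed that the error exponent of structure learning is governed by single-edge mistakes. Theorems 1 and 5 give an analogue for RDPs.

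**Estimation through tests.** Building estimators from robust Hellinger tests, and paying only for the local size of the model, goes back to Le Cam [13] and Birgé [3]. The statistic $(P-P')/(P+P')$ was analyzed by Suresh [19]. Multiplying payoffs on paired observations with a learned witness comes from testing by betting [15, 18]. What we add is a localization in the edit distance between automata, a complexity measure that makes this localization possible, and a bound on estimation error relative to the distance between the two states being compared.

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $[0,n]=\{0,\dots,n\}$. Logarithms are natural unless marked, and $\widetilde O,\widetilde\Theta$ suppress polylogarithmic factors. The Hellinger distance $h$ is defined by
$$h^2(P,P')=1-\sum_y\sqrt{P(y)P'(y)}=\tfrac12\sum_y\Big(\sqrt{P(y)}-\sqrt{P'(y)}\Big)^2 .$$
It is a metric and does not increase under marginalization. It satisfies $\mathrm{TV}^2/2\le h^2\le \mathrm{TV}$ and $2h^2\le \mathrm{KL}$ [21, Chapter 2].

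### 2.1 Episodic regular decision processes

We use the model of [5, 8]. There are $A\ge2$ actions, $O\geq 2$ observations and $R$ reward values. The hidden states form layers $\mathcal Q_0=\{q_0\},\mathcal Q_1,\dots,\mathcal Q_{H+1}$. The data come from an unknown regular behavior policy $\pi^{\mathsf b}$, that is, one that depends on the history only through the state. At time $t\in[0,H]$, the current state $q$ produces a *step* $ao/r$ with probability
$$p_q(ao/r)=\pi^{\mathsf b}(a\mid q)\,\theta_{\mathsf o}(o\mid q,a)\,\theta_{\mathsf r}(r\mid q,a),$$
and the next state is $\tau(q,ao)$. The action at time $0$ is a dummy. The dataset $\mathcal D$ consists of $N$ independent episodes.

**Occupancy.** Let $d(q)$ be the probability that an episode visits $q$, and $d(e)$ the probability that it uses the transition $e=(q,ao)$. States and transitions of occupancy zero never appear in the data, and we discard them. The remaining transitions are called *edges*. They form a labelled graph $G^*$, and $d_{\min}=\min_e d(e)$. Let $k(q)$ be the size of the support of $p_q$.

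For $q\in\mathcal Q_t$, let $P_q$ be the law of the rest of the episode, and $P_q(x)$ the probability that it starts with the string $x$. Let $P_q^\ell$ be the law of its first $\min\{\ell,H-t+1\}$ steps. We write $h_\ell^2(q,q')=h^2(P_q^\ell,P_{q'}^\ell)$, which is nondecreasing in $\ell$.

**Assumption 1.** Distinct states $q,q'$ of the same layer satisfy $P_q\ne P_{q'}$.

This follows from the distinguishability assumptions of [5, 8, 9], under which $G^*$ is the visited part of the minimal RDP. If it fails, merging states with equal laws restores it without changing the data, and $G^*$ then denotes the merged graph. The goal is to output $G^*$ up to the names of its states.

### 2.2 Languages and distinguishability

A language family $\mathcal X$ provides, for each layer, at most $|\mathcal X|$ sets of episode suffixes. The language metric of [8] is $L_{\mathcal X}(P,P')=\max_{X\in\mathcal X}|P(X)-P'(X)|$. The *distinguishability* $\mu_0\le 1$ is the least value of $L_{\mathcal X}(P_q,P_{q'})$ over distinct states of the same layer.

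We say that $\mathcal X$ has *lookahead* $T$ if membership in its languages depends only on the first $T$ steps. Layer $0$ has one state, so $T=H$ is never a restriction. For the family of all languages with lookahead $T$, the metric is the total variation distance between $P_q^T$ and $P_{q'}^T$.

## 3 State merging and transition-wise gaps

AdaCT-H builds $G^*$ one layer at a time. Each edge leaving the current layer is a candidate state, represented by the suffixes of the episodes that use it. A candidate is merged with an existing state unless a two-sample test separates it from all of them.

An edge $e$ receives about $Nd(e)$ suffixes, and these only have to separate its own target $\tau(e)$ from the other states. This suggests the following quantities.

**Definition 1.** For $T\in[H]$, let $\Delta_T(q)=\min_{q'\neq q}h_T^2(q,q')$, where $q'$ ranges over the layer of $q$. Set $\Delta_T(q)=1$ if $q$ is alone in its layer. The *gap* and the *reduced gap* are
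$$
\gamma_T=\min_e\, d(e)\,\Delta_T(\tau(e)),\qquad
\bar\gamma_T=\min\Big\{\gamma_T,\ \min_{q\notin\mathcal Q_{H+1}}\frac{d(q)\Delta_T(q)}{k(q)}\Big\}.
$$

Every state other than $q_0$ is the target of an edge, and every edge accounts for at most $R$ steps. Hence, for all $q$,
$$
\gamma_T\le d_{\min},\qquad \gamma_T\le d(q)\Delta_T(q),\qquad
\bar\gamma_T\ge\max\Big\{\frac{\gamma_T}{AOR},\ \frac{d_{\min}\min_{v}\Delta_T(v)}{R}\Big\}.\tag{2}
$$

## 4 Offline identification without a language family

State merging must decide on a layer before it knows anything about later layers. In Example 1, the useful test is determined by exactly those layers. We therefore test whole automata against each other, and let each automaton propose the tests that would expose the mistakes of the others.

### 4.1 Testing with witness automata

Let $N=2n$, split $\mathcal D$ into halves $\mathcal D_1$ and $\mathcal D_2$, and put
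$$\Lambda=\big\lceil\log_2\big(12n^2(H+1)AO\big)\big\rceil .$$

**Hypotheses.** A *hypothesis* is a graph with layers $0,\dots,H+1$ and edges labelled by pairs $ao$ between consecutive layers. It has one vertex in layer $0$, at most $n$ edges leaving each layer, and at most one edge with a given source and label. Vertices in each layer have names in $[n]$, and we identify a hypothesis with its set of edges.

An episode is run on a hypothesis by following its labels. If an edge is missing, the run moves to a sink $\bot$ and stays there. A hypothesis is *consistent* if this happens to no episode of $\mathcal D_2$.

The *edit distance* $D(G,W)$ is the least size of the symmetric difference of $G$ and $W$ over all renamings of vertices within layers. With $\deg$ counting both incoming and outgoing edges, the *complexity* of an edge set is
$$\Phi(G)=\sum_u\phi(\deg_G u),\qquad \phi(x)=x\log_2(12n/x),\quad\phi(0)=0 .$$
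Splitting a vertex increases $\Phi$ by at least the smaller of the two resulting degrees. Counting states or edges would not have this property.

**Scores.** Let $W$ be a hypothesis, used as a *witness*. For a vertex $w$, let $\hat p_w$ be the empirical law of the steps that episodes of $\mathcal D_1$ take at $w$. Set $\hat p_w=0$ if $w$ is unvisited or $w=\bot$.

Given $w\ne w'$ in one layer and a suffix $y$, read $y$ from both vertices. Multiply the fitted probabilities along the two runs to obtain $\lambda$ and $\lambda'$. Stop as soon as the runs meet, or $\lambda\lambda'=0$, or $\ell$ steps have been read, or $y$ ends. With $0/0=0$, define
$$
g^\ell_{w,w'}(y)=\frac{\lambda-\lambda'}{\lambda+\lambda'},\qquad
g_{w,w'}=\sum_{j=1}^{\Lambda}2^{-j}g^{\,jT}_{w,w'} .
$$
The score $g_{w,w'}$ takes values in $[-1,1]$ and plays the role of a learned, weighted language.

**Pairs.** To test $G$ at time $t$, group the episodes of $\mathcal D_2$ by their vertex in $G$, and color them by their vertex in $W$. The sink counts as a vertex. In each group, the most frequent color is *dominant*, with ties decided by the earliest episode. Within each group, choose disjoint pairs of differently colored episodes that cover every episode of a non-dominant color.

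Such a pairing exists. If the dominant color fills at least half of the group, pair every other episode with a dominant one. Otherwise, drop one dominant episode if the size is odd, sort the remaining $2m$ episodes by color, and pair position $i$ with position $i+m$. We use the lexicographically first valid pairing, which does not depend on vertex names.

**Refutation.** Let $w^i$ be the color of episode $i$ at time $t$, and $y^i$ its suffix from that time. The payoff is
$$
M_t(G,W)=\prod_{\text{pairs }(i,i')}\Big(1+\frac{g_{w^i,w^{i'}}(y^i)-g_{w^i,w^{i'}}(y^{i'})}{32}\Big).
$$
We say that $W$ *refutes* $G$ if, for some $T\in[H]$ and some residue class $I\subseteq[0,H]$ modulo $\Lambda T$,
$$
\sum_{t\in I}\log M_t(G,W)\ \ge\ \Lambda\big(D(G,W)+2\big)+\log(1/\delta).\tag{3}
$$
Nearby witnesses thus need little evidence, and distant ones need more. The estimator **Refute-H** returns a consistent, unrefuted hypothesis of least complexity. Pseudocode is given in Appendix A.

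### 4.2 Analysis

All results of this section and the next are proved in Appendix C.

**Theorem 1.** *Let $\delta\in(0,1)$. Refute-H$(\mathcal D,\delta)$ returns $G^*$ with probability at least $1-\delta$ if, for some $T\in[H]$,*
$$
n\ \ge\ 2^{18}\left(\frac{T\Lambda^3}{\bar\gamma_T}+\frac{\log(1/\delta)}{\gamma_T}\right).\tag{4}
$$

We have not tried to optimize the constant. A family with lookahead $T$ and distinguishability $\mu_0$ forces $\Delta_T\ge\mu_0^2/2$, so (2) gives the following.

**Corollary 2.** *Suppose that some language family with lookahead $T$ has distinguishability $\mu_0>0$. The family may have any size and need not be known. Then Refute-H returns $G^*$ with probability at least $1-\delta$ from*
$$\widetilde O\!\left(\frac{RT+\log(1/\delta)}{d_{\min}\,\mu_0^2}\right)$$
*episodes.*

Given $d_{\min}$, $\mu_0$ and $T$, this bound does not involve the number of states, and it involves $H$, $A$ and $O$ only through logarithms. For $T=H$ and bounded $R$, it matches the rate that (1) gives for prefix languages, with the prefix distance replaced by total variation. Example 1 shows that the latter can be exponentially larger.

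If a small separating family is known, state merging remains preferable. A simple change of test gives it a transition-wise guarantee too. Define the pseudometric
$$h_{\mathcal X}(P,P')=\max_{X\in\mathcal X}h\big(\mathrm{Ber}(P(X)),\mathrm{Ber}(P'(X))\big),$$
and define $\gamma_{\mathcal X}$ like $\gamma_T$, with $h_{\mathcal X}^2(P_q,P_{q'})$ in place of $h_T^2(q,q')$. Let $N_e$ be the number of episodes that use $e$, and $\hat P_e$ the empirical law of their suffixes.

**Theorem 3.** *Let $\kappa=\log(4N(H+1)|\mathcal X|/\delta)$. Run AdaCT-H on the observed candidates, without pooling suffixes after a merge, and declare $e,e'$ distinct when*
$$h_{\mathcal X}(\hat P_e,\hat P_{e'})>\sqrt{\kappa/(2N_e)}+\sqrt{\kappa/(2N_{e'})}.$$
*If $N>16\kappa/\gamma_{\mathcal X}$, the output is $G^*$ with probability at least $1-\delta$.*

Since $\gamma_{\mathcal X}\ge d_{\min}\mu_0^2/2$, this is never worse than (1), and the test has the same cost as that of [8]. Suppose that each pair of states has a language with probability zero from one state and at least $\mu_0$ from the other. Then $\gamma_{\mathcal X}\ge d_{\min}\mu_0/2$, so the linear dependence on $1/\mu_0$ displayed in [8] is attainable in that case.

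## 5 Lower bounds and comparison

**Theorem 4.** *The $2^m$ RDPs of Example 1 have at most three states per layer and $d_{\min}=d$. A single family $\mathcal X$, with lookahead $m+1$ and $|\mathcal X|\le2^m+1$, has distinguishability at least $\mu$ on all of them. For $m\ge1$ and $\delta\le1/8$, any learner that recovers each of them with probability at least $1-\delta$ needs*
$$N\ge\frac{m+\log(1/\delta)}{88\,d\,\mu^2}.$$

Let $2\le T\le H-2$ and $K\ge3$, and take $m=\min\{T-1,\lfloor\log_2(K-1)\rfloor\}$. Combining Theorem 4 with Corollary 2 and Theorem 3 gives the minimax sample complexity over known families with lookahead $T$ and size at most $K$. For fixed $R\ge2$ and $O\ge3$, in the range $d_{\min}\le1/16$ and $\mu_0\le1/2$, it is
$$
\widetilde\Theta\!\left(\frac{\min\{T,\log K\}+\log(1/\delta)}{d_{\min}\,\mu_0^2}\right).
$$
For $m=1$ and $H=4$, the prefix distinguishability is $\mu/16$. A general bound linear in $1/\mu_0$ is therefore impossible for the prefix metric as well.

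The next bound applies to each RDP separately.

**Theorem 5.** *Take any RDP and regular behavior policy with $\gamma_H\le1/2$. Redirecting or deleting one edge gives a second instance, with a different graph, such that any learner that is correct on both with probability at least $1-\delta$ needs*
$$N\ge\frac{\log(1/(4\delta))}{4\gamma_H}.$$

For a fixed instance and $\delta\to0$, Theorem 1 uses $O(\log(1/\delta)/\gamma_H)$ episodes with a universal constant. In this limit, Refute-H is within a constant factor of a learner that is told that the truth is one of these two instances.

Finally, our bound cannot be obtained from (1) by a clever choice of languages.

**Proposition 6.** *Let $H\ge2$, $A=R=2$, $O=3$ and $\delta=1/4$. For every family $\mathcal X$ there is an instance on which the expression in (1) is at least $2^{H-2}/d_{\min}$, while Refute-H needs only $O(H^5/d_{\min})$ episodes.*

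In this construction $1/d_{\min}$ may itself be of order $2^H$. The proposition concerns the ratio of the two bounds.

**Computation.** Refute-H enumerates hypotheses and takes exponential time. For constant $d$ and $\mu$, episodes of Example 1 can be simulated from noisy parity examples, and $G^*$ reveals $s$. A polynomial-time learner with the guarantee of Corollary 2 would thus learn parities with noise, as in [12].

## 6 Conclusion

A language family is statistically unnecessary for identifying an RDP. The sample complexity is controlled by how often each transition is seen, how far its target is from the other states, and how many steps it takes to see the difference. Small families remain useful for computation, and they also save samples when $\log|\mathcal X|<T$. We leave open the exact logarithmic factors and the optimal dependence on large reward alphabets. We have not addressed the memory savings that [8] obtains by sketching.

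## Appendix A. Pseudocode of Refute-H

**Input:** a dataset $\mathcal D$ of $2n$ episodes and a failure probability $\delta$.

1. Split $\mathcal D$ into $\mathcal D_1$ and $\mathcal D_2$.
2. For every hypothesis $W$, fit the laws $\hat p_w$ on $\mathcal D_1$.
3. Let $\mathcal C$ be the set of hypotheses consistent with $\mathcal D_2$.
4. Remove from $\mathcal C$ each $G$ for which (3) holds for some $W$, $T$ and $I$.
5. Return a minimizer of $\Phi$ on $\mathcal C$, or report failure if $\mathcal C$ is empty.

## Appendix B. Two facts about the Hellinger distance

Both lemmas are known in similar forms [11, 19]. We prove the versions that we need.

**Lemma 7.** *Let $P,\tilde P$ be laws on strings of a fixed length, generated one symbol at a time. Let $h_x^2$ be the squared Hellinger distance between their next-symbol laws after the proper prefix $x$. Then $h^2(P,\tilde P)\le10\sum_xP(x)h_x^2$.*

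*Proof.* Stop a string at its first prefix $x$ with $\tilde P(x)>4P(x)$, or at its end. Let $\eta$ be the squared Hellinger distance between the two stopped laws. Telescoping the sum $\sum\sqrt{P\tilde P}$ gives
$$\eta=\sum_{x\text{ before stopping}}\sqrt{P(x)\tilde P(x)}\,h_x^2\le2\sum_xP(x)h_x^2 .$$
Continuing from a prefix $x$ that was stopped early adds at most $\sqrt{P(x)\tilde P(x)}$ to the squared distance. Since $\tilde P(x)>4P(x)$, this is at most $2\big(\sqrt{\tilde P(x)}-\sqrt{P(x)}\big)^2$. These terms sum to at most $4\eta$, so $h^2(P,\tilde P)\le5\eta$. ∎

**Lemma 8.** *Let $P,P',\tilde P,\tilde P'$ be laws on a finite set, and put $\varepsilon=h^2(P,\tilde P)+h^2(P',\tilde P')$. Let $|g|\le1$ satisfy $(\tilde P+\tilde P')g=\tilde P-\tilde P'$. For independent $Y\sim P$ and $Y'\sim P'$,*
$$\mathbb E\Big[\Big(1+\frac{g(Y)-g(Y')}{32}\Big)^{-1}\Big]\le1-\frac{h^2(P,P')-32\varepsilon}{128}.$$

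*Proof.* Let $V=\sum(\tilde P+\tilde P')g^2=\sum(\tilde P-\tilde P')g$. Since $(a-b)^2/(a+b)\ge(\sqrt a-\sqrt b)^2$, we have $V\ge2h^2(\tilde P,\tilde P')$. The triangle inequality then gives $h^2(P,P')\le V+4\varepsilon$.

Write $\sqrt P=\sqrt{\tilde P}+\xi$ and $\sqrt{P'}=\sqrt{\tilde P'}+\xi'$, so that $\|\xi\|_2^2+\|\xi'\|_2^2=2\varepsilon$. Let $Z=g(Y)-g(Y')$. Expanding the squares and applying Cauchy–Schwarz,
$$\mathbb EZ\ge V-2\sqrt{2\varepsilon V}-2\varepsilon\ge V/2-6\varepsilon,\qquad 
\mathbb EZ^2\le2\sum(P+P')g^2\le4V+8\varepsilon .$$
For $x\ge-1/2$ we have $(1+x)^{-1}\le1-x+2x^2$. The expectation in the lemma is therefore at most $1-(V-26\varepsilon)/128$, and the claim follows. ∎

## Appendix C. Proofs of the theorems

### C.1 Proof of Theorem 1

We show that $G^*$ is not refuted, that an unrefuted hypothesis loses few edges of $G^*$, and that a hypothesis of low complexity which loses few edges is close to $G^*$. The last two estimates are compatible only if no edge is lost.

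Fix $T$ satisfying (4) and drop it from $\Delta$, $\gamma$ and $\bar\gamma$. Put
$$\beta_0=2\Lambda+\log(1/\delta),\qquad\beta(G)=\Lambda D(G,G^*)+\beta_0 .$$
Note that $\Lambda\ge7$. By (2) and (4), $nd_{\min}\ge n\gamma\ge8\beta_0$. So $G^*$ has at most $n$ edges per layer and is a hypothesis. It is almost surely consistent.

All our statistics are invariant under renaming, so we count hypotheses up to renaming. There are $U=n^2(H+1)AO\le \exp(\Lambda)/12$ possible edges, and hence at most $U^m$ hypotheses at distance $m$ from $G^*$. Consequently, for every $J\le\exp(2\Lambda)/9$,
$$
J\sum_G\exp(-\beta(G))\le\frac{\delta}{9}\sum_{m\ge0}12^{-m}\le\frac\delta8 .\tag{5}
$$
In particular $J\exp(-\beta_0)\le\delta/8$. We use this with $J$ at most $(H+1)^2$ or $\Lambda n^2(H+1)$, both of which are admissible.

Let $\mathcal N_1$ and $\mathcal N_2$ be the events that every edge $e$ is used at least $nd(e)/2$ times in $\mathcal D_1$ and in $\mathcal D_2$, respectively. By the Chernoff bound, both hold except with probability $2n(H+1)\exp(-nd_{\min}/8)\le\delta/8$.

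Let $\mathcal F_t$ be generated by $\mathcal D_1$ and by the steps before time $t$ in $\mathcal D_2$. The groups, colors and pairs at time $t$ are $\mathcal F_t$-measurable, and $M_t$ is $\mathcal F_{t+\Lambda T}$-measurable. Given $\mathcal F_t$, the suffixes in $\mathcal D_2$ are independent, each with the law of its true state.

**Lemma 9.** *With probability at least $1-\delta/8$, no witness refutes $G^*$.*

*Proof.* Fix $W$, any value of the lookahead in (3), and a residue class $I$. Paired episodes have the same true state, so $\mathbb E[M_t(G^*,W)\mid\mathcal F_t]=1$. Each payoff is determined by the next time in $I$, so $\prod_{t\in I}M_t(G^*,W)$ has mean one. By Markov's inequality, (3) has probability at most $\exp(-\beta(W))$. Apply (5). ∎

Next we show that $G^*$ is a good witness. The fitted laws themselves may be inaccurate at the scale of $h_T(q,q')$. However, only errors made before the two runs meet affect the score.

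**Lemma 10.** *Let the witness be $G^*$. On $\mathcal N_1$, outside an event of probability at most $\delta/8$ determined by $\mathcal D_1$, all distinct $q,q'$ in a common layer satisfy*
$$
\mathbb E\Big[\Big(1+\frac{g_{q,q'}(Y)-g_{q,q'}(Y')}{32}\Big)^{-1}\,\Big|\,\mathcal D_1\Big]\le\exp\Big(-\frac{\Delta(q)+\Delta(q')}{1024}\Big),
$$
*where $Y\sim P_q$ and $Y'\sim P_{q'}$ are fresh independent suffixes.*

*Proof.* Fix $q\ne q'$ in $\mathcal Q_t$ and write $\eta_j=h_{jT}^2(q,q')$. Fix $j\in[\Lambda]$ and put $\ell=jT$.

*Step 1: the mass of runs that have not met.* Let $q_x,q'_x$ be the states reached from $q,q'$ by a string $x$. Call $x$ *open* if $|x|<\min\{\ell,H-t+1\}$, $P_q(x)P_{q'}(x)>0$ and $q_x\neq q_x'$. Define
$$\nu(v)=\sum_{x\text{ open}}\big(P_q(x)\,\mathbb I(q_x=v)+P_{q'}(x)\,\mathbb I(q'_x=v)\big).$$
For $s<\min\{\ell,H-t+1\}$, conditioning on the first $s$ steps gives
$$h^2_{s+T}(q,q')=h_s^2(q,q')+\sum_{|x|=s}\sqrt{P_q(x)P_{q'}(x)}\;h_T^2(q_x,q'_x).$$
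Using $a+b=2\sqrt{ab}+(\sqrt a-\sqrt b)^2$ and $h_T^2\le1$, we obtain
$$
\sum_{v\in\mathcal Q_{t+s}}\nu(v)\Delta(v)\le\sum_{x\text{ open},\,|x|=s}\big(P_q(x)+P_{q'}(x)\big)h_T^2(q_x,q'_x)\le2h^2_{s+T}(q,q')\le2\eta_{j+1}.\tag{6}
$$

*Step 2: the weighted estimation error.* Let $n_v$ be the number of visits to $v$ in $\mathcal D_1$. Put $Z_v=2n_vh^2(p_v,\hat p_v)-k(v)\Lambda$, where the first term is zero if $n_v=0$. Given all steps before a layer, the variables $Z_v$ of that layer are independent.

There are at most $(n_v+1)^{k(v)}$ empirical laws, and each such law $\hat p$ has probability at most $\exp(-n_v\mathrm{KL}(\hat p\|p_v))$ [7, Chapter 11]. Since $2h^2\le\mathrm{KL}$, the conditional mean of $\exp(Z_v)$ is at most one. Jensen's inequality and successive conditioning then give $\mathbb E\exp(\sum_v\alpha_vZ_v)\le1$ for any fixed weights $\alpha_v\in[0,1]$.

Choose $\alpha_v=\gamma\nu(v)/(2d(v)\eta_{j+1})$. By (2) and (6), $\alpha_v\le1$. By Definition 1 and (6), summed over at most $\Lambda T$ layers,
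$$\sum_v\alpha_vk(v)\le\frac\gamma{\bar\gamma}\sum_v\frac{\nu(v)\Delta(v)}{2\eta_{j+1}}\le\frac{\gamma}{\bar\gamma}\Lambda T .$$
By Markov's inequality and (5), we have $\sum_v\alpha_vZ_v\le\beta_0$ for all $(q,q',j)$, except with probability $\delta/8$. On $\mathcal N_1$ we also have $2n_v\ge nd(v)$. Together with (4), this yields
$$
\sum_v\nu(v)h^2(p_v,\hat p_v)\le\frac{2\eta_{j+1}}n\Big(\frac{\Lambda^2T}{\bar\gamma}+\frac{\beta_0}\gamma\Big)\le2^{-17}\eta_{j+1}.\tag{7}
$$

*Step 3: one window.* Generate a string of the same length as under $P_q^\ell$, starting from $q$. Use the fitted laws $\hat p_v$ until the reading that defines $g^\ell_{q,q'}$ stops, and the true laws afterwards. Call the resulting law $\tilde P$, and define $\tilde P'$ in the same way from $q'$. On $\mathcal N_1$ these are well defined, because each $\hat p_v$ is a probability law supported within the support of $p_v$.

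We have $(\tilde P+\tilde P')g^\ell_{q,q'}=\tilde P-\tilde P'$. Indeed, when the reading stops, either $\lambda\lambda'=0$, or the rest of the string multiplies $\lambda$ and $\lambda'$ by the same factor. Every prefix at which the reading continues is open. So Lemma 7 and (7) give
$$h^2(P_q^\ell,\tilde P)+h^2(P_{q'}^\ell,\tilde P')\le10\sum_v\nu(v)h^2(p_v,\hat p_v)\le\eta_{j+1}/256 .$$
By Lemma 8, the expected inverse payoff of $g^{jT}_{q,q'}$ is at most $1-(\eta_j-\eta_{j+1}/8)/128$.

*Step 4: averaging over windows.* By convexity of $1/x$, with the unused weight $2^{-\Lambda}$ placed on the zero score, the expectation in the lemma is at most
$$1-\frac1{128}\sum_{j=1}^\Lambda2^{-j}\Big(\eta_j-\frac{\eta_{j+1}}8\Big)\le1-\frac1{128}\Big(\frac{\eta_1}2-\frac{2^{-\Lambda}}8\Big)\le1-\frac{\eta_1}{512}.$$
The first inequality holds because $\eta_2,\dots,\eta_\Lambda$ have positive coefficients in the sum and $\eta_{\Lambda+1}\le1$. The second uses $2^{-\Lambda}\le1/n\le\gamma\le\eta_1$. Finally, $2\eta_1\ge\Delta(q)+\Delta(q')$. ∎

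Now test a hypothesis $G$ with the witness $G^*$, so that colors are true states. Call an episode *misplaced at time $t$* if its true state $q_t^i$ is not dominant in its group. Define the $\mathcal F_t$-measurable quantity
$$S_t=\sum_{i\text{ misplaced at }t}\Delta(q^i_t),$$
and note that $S_0=S_{H+1}=0$. An edge of $G^*$ leaving layer $t$ is *lost* if every episode of $\mathcal D_2$ that uses it is misplaced at time $t$ or at time $t+1$. Let $b(G)$ be the number of lost edges.

**Lemma 11.** *On $\mathcal N_2$ and the event of Lemma 10, outside a further event of probability at most $\delta/4$, every unrefuted $G$ with $b(G)\ge1$ satisfies*
$$b(G)\,n\bar\gamma\le2^{14}\Lambda T\beta(G)\qquad\text{and}\qquad n\gamma\le2^{14}\beta(G).$$

*Proof.* Fix $\mathcal D_1$ satisfying the conclusion of Lemma 10, and write $\beta=\beta(G)$. The pairs are disjoint and cover all misplaced episodes, so
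$$\mathbb E[M_t(G,G^*)^{-1}\mid\mathcal F_t]\le\exp(-S_t/1024).$$
For each residue class $I$, the product $\prod_{t\in I}M_t^{-1}\exp(S_t/1024)$ therefore has mean at most one. By Markov's inequality and (5), except with probability $\delta/8$, all $G$ and $I$ satisfy
$$\sum_{t\in I}S_t/1024\le\sum_{t\in I}\log M_t(G,G^*)+\beta .$$
If $G$ is unrefuted, the right side is at most $2\beta$. There are at most $\Lambda T$ classes, so
$$
\max_tS_t\le2048\,\beta,\qquad\sum_tS_t\le2048\,\Lambda T\beta .\tag{8}
$$

Let $E_t$ be the set of edges of $G^*$ leaving layer $t$. For $e\in E_t$, let $m^-(e)$ and $m^+(e)$ count the episodes that use $e$ and are misplaced at times $t$ and $t+1$, respectively. Since $\gamma/d(e)\le\Delta(\tau(e))$,
$$
\gamma\sum_{e\in E_t}\frac{m^+(e)}{d(e)}\le S_{t+1}.\tag{9}
$$

To bound $m^-$, let $c(e)\in[0,1]$ be weights such that $\sum_{e\text{ leaving }q}c(e)d(e)/d(q)\le\Delta(q)$ for every $q$. Given $\mathcal F_t$, each episode at $q$ independently takes the edge $e$ with probability $d(e)/d(q)$. Since $\exp(x)\le1+2x$ on $[0,1]$,
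$$\mathbb E\Big[\exp\Big(\sum_{e\in E_t}c(e)m^-(e)-2S_t\Big)\,\Big|\,\mathcal F_t\Big]\le1 .$$
By Definition 1 and (2), two kinds of weights are admissible. The first is $c(e)=\bar\gamma/d(e)$ on all edges, for which we multiply over all layers. The second is $c(e)=\gamma/d(e)$ on one edge and zero elsewhere. By Markov's inequality and (5), except with probability $\delta/8$, every $G$ satisfies
$$
\bar\gamma\sum_e\frac{m^-(e)}{d(e)}\le2\sum_tS_t+\beta,\qquad
\gamma\,\frac{m^-(e)}{d(e)}\le2S_t+\beta\quad\text{for all }t\text{ and }e\in E_t .\tag{10}
$$

On $\mathcal N_2$, a lost edge has $(m^-(e)+m^+(e))/d(e)\ge n/2$. Summing over the lost edges and using (8)–(10),
$$b(G)\,n\bar\gamma/2\le3\sum_tS_t+\beta\le6145\,\Lambda T\beta .$$
For a single lost edge in $E_t$, the same bounds give $n\gamma/2\le2S_t+S_{t+1}+\beta\le6145\,\beta$. ∎

The last lemma is deterministic, and it explains the choice of $\Phi$.

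**Lemma 12.** *If $G$ is consistent and $\Phi(G)\le\Phi(G^*)$, then $D(G,G^*)\le5\Lambda\,b(G)$.*

*Proof.* Write $b=b(G)$. Map each vertex $u$ of $G$ to the dominant state $\rho(u)$ of its group, or to any state of its layer if the group is empty.

Let $F^*$ be the set of edges of $G^*$ that are not lost. Each $(q,ao,q')\in F^*$ is used by an episode that is misplaced at neither end. By consistency, this episode follows an edge $(u,ao,u')$ of $G$ with $\rho(u)=q$ and $\rho(u')=q'$. Choose one such edge for each member of $F^*$. The resulting set $F\subseteq G$ is mapped bijectively onto $F^*$ by $\rho$. Let $x=|G\setminus F|$.

Degrees are at most $2n$. On $[0,2n]$ the function $\phi$ is concave, with $\phi'\ge\log_2 6-1/\log 2>1$ and $\phi(1)\le\Lambda$. Adding an edge therefore raises $\Phi$ by at least $2$ and at most $2\Lambda$. Hence
$$\Phi(F)+2x\le\Phi(G)\le\Phi(G^*)\le\Phi(F^*)+2\Lambda b .$$

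For each state $q$ incident to $F^*$, choose as its *representative* a vertex of $\rho^{-1}(q)$ with the largest $F$-degree. The $F$-degrees in $\rho^{-1}(q)$ sum to $\deg_{F^*}q$, so every other vertex there has at most half of this total. Let $y$ be the number of edges of $F$ with an endpoint that is not a representative. Then
$$\Phi(F)-\Phi(F^*)=\sum_{u:\,\deg_Fu>0}\deg_Fu\,\log_2\frac{\deg_{F^*}\rho(u)}{\deg_Fu}\ge y .$$
It follows that $2x+y\le2\Lambda b$.

Rename the vertices of $G$ so that each representative has the name of its state. Then $G$ and $G^*$ share at least $|F|-y$ edges. Thus
$$D(G,G^*)\le(x+y)+(b+y)\le b+4\Lambda b\le5\Lambda b .\qquad∎$$

**Completing the proof.** The events $\mathcal N_1$, $\mathcal N_2$ and the conclusions of Lemmas 9–11 hold together with probability at least $1-\delta$. In that case $G^*$ is consistent and unrefuted. So the algorithm returns a consistent, unrefuted $G$ with $\Phi(G)\le\Phi(G^*)$.

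Suppose that $b=b(G)\ge1$. Lemma 12 gives $\beta(G)\le6\Lambda^2b+\log(1/\delta)$. There are two cases.

- If $\log(1/\delta)\ge6\Lambda^2b$, the second bound of Lemma 11 gives $n\gamma\le2^{15}\log(1/\delta)$.
- Otherwise $\beta(G)\le12\Lambda^2b$, and the first bound gives $n\bar\gamma\le12\cdot2^{14}\,T\Lambda^3$.

Both cases contradict (4). Hence $b=0$, and Lemma 12 gives $D(G,G^*)=0$. ∎

### C.2 Proof of Theorem 3

Since $\gamma_{\mathcal X}\le d_{\min}$, there are at most $N(H+1)$ edges. By the Chernoff bound, all of them have $N_e\ge Nd(e)/2$, except with probability $\delta/4$.

Given which episodes use $e$, their suffixes are independent with law $P_{\tau(e)}$. Put $\varrho_e=\sqrt{\kappa/(2N_e)}$. The empirical mean $\hat p$ of $m$ Bernoulli$(p)$ variables satisfies $\mathbb P(m\,\mathrm{KL}(\hat p\|p)>\kappa)\le2\exp(-\kappa)$. By a union bound and $2h^2\le\mathrm{KL}$, we have $h_{\mathcal X}(\hat P_e,P_{\tau(e)})\le\varrho_e$ for all $e$, except with probability $\delta/2$.

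On these events, the triangle inequality shows that edges with the same target are never declared distinct. Suppose that $e,e'$ have distinct targets, at $h_{\mathcal X}$-distance $\eta$. Then
$$\varrho_e^2\le\frac\kappa{Nd(e)}\le\frac{\kappa\eta^2}{N\gamma_{\mathcal X}}<\frac{\eta^2}{16},$$
and likewise for $e'$. Their empirical distance is at least $\eta-\varrho_e-\varrho_{e'}>\varrho_e+\varrho_{e'}$, so they are declared distinct. By induction on the layer, the candidates are exactly the edges of $G^*$, and they are grouped by their true targets. ∎

### C.3 Proof of Theorem 4

Layers $2,\dots,m+2$ contain the idle state and two parity states. Each parity state has occupancy $4d$ and four equally likely outgoing edges. All other edges have occupancy at least $2d$, so $d_{\min}=d$.

In layer $t$, the language $\{o_t=1\}$ separates the idle state from the corridor states by $1/2$. The two parity states give probabilities $(1\pm\mu)/2$ to the language
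$$\Big\{r_{m+2}\oplus\bigoplus_{i=t}^{m+1}s_{i-1}o_i=1\Big\}.$$
Let $\mathcal X$ contain these languages for all $s$. It has the stated size and lookahead. Different vectors $s$ partition the histories differently, so the graph determines $s$.

Let $P^s$ be the law of an episode, and let $\bar P$ be the law in which the corridor reward is a fair bit. Then $\mathrm{KL}(P^s\|\bar P)\le8d\mu^2$. For uniform $s$, the mutual information between $s$ and $\mathcal D$ is thus at most $8Nd\mu^2$. Fano's inequality gives
$$8Nd\mu^2+\log2\ge(1-\delta)\,m\log2\ge0.6\,m .$$
Two distinct parities disagree on half of the inputs, so
$$\mathrm{KL}(P^s\|P^{s'})=4d\mu\log\frac{1+\mu}{1-\mu}\le16d\mu^2 .$$
The two error probabilities of any test sum to at least $\frac12\exp(-N\,\mathrm{KL}(P^s\|P^{s'}))$ [21, Chapter 2]. Hence
$$16Nd\mu^2\ge\log\frac1{4\delta}\ge\max\Big\{\log2,\ \frac13\log\frac1\delta\Big\}.$$
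Together these bounds give $m\le40Nd\mu^2$ and $\log(1/\delta)\le48Nd\mu^2$. Adding them proves the theorem. ∎

### C.4 Proof of Theorem 5

Let $e$ attain $\gamma=\gamma_H$, and let $q=\tau(e)$. We construct an instance with a different graph whose episode law is within squared Hellinger distance $\gamma$ of the original.

If $q$ is not alone in its layer, redirect $e$ to a state $q'$ attaining $\Delta_H(q)$. The squared distance between the episode laws is $d(e)h^2(P_q,P_{q'})=\gamma$. The graph changes, because histories through $e$ now have the same future as those leading to $q'$.

If $q$ is alone, then $\gamma=d(e)=d_{\min}$. Suppose the source of $e$ has no other outgoing edge. Then this source has occupancy $d_{\min}$, and so does the edge entering it. Since $d_{\min}<1$, moving backwards eventually gives an edge $(v,ao)$ of occupancy $d_{\min}$ whose source has another outgoing edge.

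Delete this edge by setting $\theta_{\mathsf o}(o\mid v,a)=0$ and renormalizing. If that probability was $1$, set $\pi^{\mathsf b}(a\mid v)=0$ and renormalize instead. The support changes, and hence so does the graph. The episode laws satisfy $h^2\le\mathrm{TV}=d_{\min}=\gamma$.

In both cases, the error probabilities of a test based on $N$ episodes sum to at least $\frac12(1-h^2)^{2N}\ge\frac12\exp(-4N\gamma)$ [21, Chapter 2]. This sum is at most $2\delta$, which gives the claim. ∎

### C.5 Proof of Proposition 6

Let $m=H-1$ and $f:\{0,1\}^m\to\{0,1\}$. Actions are uniform and have no effect. The observations $o_0,\dots,o_m$ are fair bits, followed by the termination symbol. The final reward is $o_0\oplus f(o_1,\dots,o_m)$, and all other rewards are zero.

The states in layers $1,\dots,H$ are the distinct functions obtained from $f$ and $1-f$ by fixing an initial segment of the input. Thus $d_{\min}\ge2^{-m-2}$. The squared Hellinger distance between two states is the fraction of inputs on which their functions differ.

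Draw $f$ uniformly. Two different observation histories of the same length give functions that are complementary or independent. If their domain has at least $32m$ points, Hoeffding's inequality shows that they differ on less than a quarter of it with probability at most $\exp(-4m)$. There are at most $4^{m+1}$ pairs, and $4^{m+1}\exp(-4m)<1/2$. On smaller domains, distinct functions differ on a fraction of at least $1/(32m)$. So, with probability above $1/2$, every state has $\Delta_H\ge1/(32m)$. In that case $\bar\gamma_H\ge d_{\min}/(64m)$ by (2), and (4) holds with $n=O(H^5/d_{\min})$, for which $\Lambda=O(H)$.

Now let $q,q'$ be the states reached by $o_0=0$ and $o_0=1$. For a fixed language $X$,
$$P_q(X)-P_{q'}(X)=2^{-m}\sum_{x\in\{0,1\}^m}(2f(x)-1)\,c_x,$$
where $c_x\in[-1,1]$ does not depend on $f$. By Hoeffding's inequality and a union bound, $\mu_0^2\le2^{1-m}\log(4|\mathcal X|)$ with probability at least $1/2$.

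Some $f$ has both properties. For this $f$, we have $\log(4|\mathcal X|)/(d_{\min}\mu_0^2)\ge2^{H-2}/d_{\min}$. ∎
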